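# Tight bounds for the Iri-Imai method with freely chosen parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program with $m$ variables and $n$ inequalities that has a bounded feasible region and a strictly feasible point. A step of the Iri-Imai method is determined by an exponent, an upper bound on the optimal value and a step length. We ask how many steps are needed when these are chosen in the best possible way, with full knowledge of the problem. We prove that $2m+1$ steps reach any prescribed accuracy from every interior point. If no edge is orthogonal to the objective vector, this holds with exact line searches and an increasing objective value. For $n\ge 32m$ and $0<\epsilon\le 1/2$, the worst-case number of steps needed to reduce the gap at the analytic center by a factor $\epsilon$ is $\Theta(\min\{m,\sqrt n\ln(1/\epsilon)\})$. The lower bound assumes no neighborhood of the central path. It extends to all deterministic algorithms that see the constraints only through the slacks and the first two derivatives of the logarithmic barrier. The bound $2m+1$ is an existence result and gives no rule for finding the parameters.

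**Key words:** Linear programming, Iri-Imai method, potential reduction, lower bounds.

## 1 Introduction

The method of Iri and Imai [8] solves the problem $\max\{b^{\mathrm T}x : A^{\mathrm T}x\le c\}$, which has $m$ variables and $n$ constraints, by Newton steps with line searches on the convex function

$$\Phi(x)=\frac{(z-b^{\mathrm T}x)^{n+l}}{\prod_{i=1}^n (c_i-a_i^{\mathrm T}x)}.$$

Here $z$ is an upper bound on the optimal value $z^*$, and $l>1$. The known complexity bounds depend on how these two parameters are managed. For $z=z^*$ and $l$ proportional to $n$, Iri [7] proved a bound of $\mathcal O(nL)$ iterations, where $L$ is the input length. Sturm and Zhang [13] obtained $\mathcal O((n+l)L)$ for every $l\ge2$. They also reached $\mathcal O(\sqrt nL)$, by taking $l=\sqrt{n+3}$ and updating $z$. They concluded that $l$ of order $\sqrt n$ is best for their analysis, but recommended a much larger value in practice. This leaves open what the best choice of the parameters can achieve.

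Earlier lower bounds concern particular algorithms or restricted trajectories. Powell [12] showed that Karmarkar's algorithm can need a number of iterations proportional to $n$. Bertsimas and Luo [3] proved that the square root bound is tight for a specific potential reduction algorithm. Todd and Ye [14] obtained $\Omega(n^{1/3})$ for a class of long-step primal-dual methods. Deza, Nematollahi and Terlaky [5] obtained $\Omega(\sqrt{n/\ln^3 n})$ for path-following methods. Allamigeon, Benchimol, Gaubert and Joswig [1] proved that, at sufficiently high accuracy, methods that stay in a wide neighborhood of the central path can need exponentially many steps. This was extended to all self-concordant barriers in [2]. A potential reduction method with varying parameters need not stay in any such neighborhood.

In this paper we determine the complexity under the best choice of parameters, for problems with a bounded feasible region and a strictly feasible point. There are three results.

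1. From every interior point, any accuracy can be reached in $2m+1$ Iri-Imai steps. If no edge is orthogonal to $b$, it is enough to choose $l$ and $z$: all line searches can be exact, and every step improves the objective (Theorem 1).
2. For $n\ge32m$ there is an explicit problem on which $\Omega(\min\{m,\sqrt n\ln(1/\epsilon)\})$ steps are needed to reduce the gap at the analytic center by a factor $\epsilon\le1/2$. This holds for all parameters and step lengths. It also holds for subspace searches, and for primal-dual Newton steps from a symmetric start (Theorem 2). Rotations of this problem give the same order for all deterministic algorithms that evaluate slacks and the first two derivatives of the barrier (Theorem 3).
3. In the same range of $n$ and $\epsilon$, the worst-case number of Iri-Imai steps from the analytic center is $\Theta(\min\{m,\sqrt n\ln(1/\epsilon)\})$ (Theorem 4).

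Thus no choice of parameters improves on the rate $\sqrt n$ per digit of [13] until a number of steps proportional to $m$ has been spent. After that, further digits need not cost any steps. Like a bound on the diameter of a polytope, the first result shows that a short path exists. Its parameters depend on a nearly optimal solution and may be very large, so it is not a strongly polynomial algorithm. The second result is stated in terms of $\epsilon$, and we claim no bound $\Omega(\sqrt nL)$ in the input length.

The proof of the first result passes close to a decreasing chain of faces and stores the coordinates of a target point in the small slacks. This works from almost every starting point. A prescribed point, such as the analytic center, may be exceptional. To handle it, we prove that the points reachable from any start are Zariski dense in an *affine* subspace, on which the method behaves as on a smaller linear program.

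Several ingredients are known. That many interior point directions lie in one plane is discussed by Gonzaga [6]. The extension of these directions to faces, and their radial behavior near a vertex, go back to Megiddo and Shub [9]. Revealing one coordinate per iteration, and hiding the others by a rotation, are techniques of Nemirovski and Yudin [10]; see also [11]. Our example, like those of [5], is a deformed cube with redundant constraints.

Section 2 describes the possible Iri-Imai steps. Section 3 treats almost all starting points, and Section 4 treats the remaining ones. The lower bounds are proved in Section 5, and Section 6 contains concluding remarks.

**List of symbols:**

| Symbol | Meaning |
|---|---|
| $A,b,c,x$ | data and variable of (D) |
| $a_i$, $s_i(x)$ | column $i$ of $A$, and the slack $c_i-a_i^{\mathrm T}x$ |
| $\mathcal F$, $\mathcal F^0$ | $\{x\mid s(x)\ge0\}$, $\{x\mid s(x)>0\}$ |
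| $f,g,H$ | $-\sum_i\ln s_i$, its gradient and its Hessian |
| $\phi,\Phi$ | $q\ln(z-b^{\mathrm T}x)+f(x)$ and $\exp\phi$, where $q=n+l$ |
| $d$ | $-\nabla^2\Phi^{-1}\nabla\Phi$ |
| $u_\kappa$ | $H^{-1}(b+\kappa g)$ |
| $I(G)$ | indices of the slacks that vanish on the face $G$ |
| $e$, $z^*$ | all-one vector, optimal value |

## 2 Preliminaries

We study the problem

$$(D)\qquad \text{maximize } b^{\mathrm T}x\quad\text{subject to } A^{\mathrm T}x\le c,$$

where $A$ is an $m\times n$ matrix and $b\ne0$. Redundant constraints and degenerate vertices are allowed. The first assumption below is made throughout. The second is used only where it is mentioned.

**Assumption 1** *$\mathcal F^0$ is nonempty and $\mathcal F$ is bounded.*

**Assumption 2** *The objective is not constant on any edge of $\mathcal F$.*

By Assumption 1, $A$ has rank $m$. Hence

$$g(x)=\sum_i\frac{a_i}{s_i(x)},\qquad H(x)=\sum_i\frac{a_ia_i^{\mathrm T}}{s_i(x)^2}$$

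are defined, and $H(x)$ is positive definite, on the set $\Omega$ of all points of $\mathcal R^m$ where no slack vanishes. The minimizer of $f$ on $\mathcal F^0$ is the analytic center.

We allow all real parameters $l\ge2$ and $z>z^*$. For these, the matrix

$$\nabla^2\Phi/\Phi=\nabla^2\phi+\nabla\phi\nabla\phi^{\mathrm T}$$

is positive definite on $\mathcal F^0$; see [8] or [13, Lemma 3]. An *Iri-Imai step* moves from $x\in\mathcal F^0$ to a point $x+td\in\mathcal F^0$ with $t\ge0$, where $d$ is the Newton direction of $\Phi$ for some such $l$ and $z$. The step is *exact* if the new point minimizes $\Phi$, for the same $l$ and $z$, along this line.

With $\Delta:=z-b^{\mathrm T}x$ we have

$$\nabla\phi=g-\frac q\Delta b,\qquad \nabla^2\phi=H-\frac q{\Delta^2}bb^{\mathrm T}.$$

So $Hd$ is a combination of $b$ and $g$, and every step stays in the *Newton plane* $x+\operatorname{span}\{H^{-1}b,H^{-1}g\}$, which may degenerate to a line. Positive definiteness of $\nabla^2\Phi$ gives the following criterion:

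$$\text{if } u\ne0 \text{ and } \nabla^2\phi\,u \text{ is a multiple of }\nabla\phi,\text{ then } u \text{ is a multiple of } d. \tag{1}$$

The latter multiple is positive when $\nabla\phi^{\mathrm T}u<0$.

Put $u_\kappa(x):=H^{-1}(b+\kappa g)$. The first lemma shows that many moves along these directions are Iri-Imai steps.

**Lemma 1** *Let $x\in\mathcal F^0$, $u=u_\kappa(x)\neq0$, $t>0$ and $x^+=x+tu\in\mathcal F^0$. Put $\beta=b^{\mathrm T}u$ and $\Delta_0=z^*+1-b^{\mathrm T}x$.*

*(a) If $\kappa<0$, the move to $x^+$ is an Iri-Imai step.*

*(b) If $\kappa>0$, $\beta>\kappa\Delta_0$ and*

$$\max_i\frac{s_i(x)}{s_i(x^+)}>n+t\beta\max\Big\{n+2,\ \frac{\Delta_0^2}{\beta-\kappa\Delta_0}\Big\}, \tag{2}$$

*then the move is an exact Iri-Imai step, and it increases the objective.*

**Proof:**

A direct calculation gives

$$\nabla^2\phi\,u=\kappa\nabla\phi+\Big(1-\frac{q(\beta-\kappa\Delta)}{\Delta^2}\Big)b.$$

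Hence (1) applies whenever

$$q(\beta-\kappa\Delta)=\Delta^2. \tag{3}$$

For (a), let $\Delta\to\infty$ and define $q$ by (3). Then $q\to\infty$ and $q/\Delta\to-1/\kappa$. Moreover $\nabla\phi^{\mathrm T}u\to u^{\mathrm T}Hu/\kappa<0$. So $u$ is a positive multiple of $d$ for all large $\Delta$.

For (b), put $R=g(x^+)^{\mathrm T}u$. Since $tR=\sum_i s_i(x)/s_i(x^+)-n$, the ratio $R/\beta$ exceeds the maximum on the right of (2). Define

$$q(\Delta)=\frac R\beta(\Delta-t\beta).$$

For $\Delta\ge\Delta_0$ we have $\Delta-t\beta\ge z^*+1-b^{\mathrm T}x^+\ge1$, so $q(\Delta)\ge R/\beta>n+2$. The function $q(\Delta)(\beta-\kappa\Delta)-\Delta^2$ is positive at $\Delta_0$ and negative at $\beta/\kappa$. Take a root $\Delta$ between these values, and set $q=q(\Delta)$ and $z=b^{\mathrm T}x+\Delta>z^*$.

Now (3) holds, and the derivative of $\phi$ along $u$ at $x^+$ is $R-q\beta/(\Delta-t\beta)=0$. By strict convexity of $\Phi$, the point $x^+$ is the minimizer on the line and $\nabla\phi(x)^{\mathrm T}u<0$. The objective increases because $\beta>0$.

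□

We also need the square root bound in a form with no term for the starting phase. The argument is the usual one for following the central path.

**Lemma 2** *Let $x^0$ be the analytic center and $0<\epsilon\le1/2$. Then $\mathcal O(\sqrt n\ln(1/\epsilon))$ exact Iri-Imai steps suffice to reach a point $x$ with $z^*-b^{\mathrm T}x\le\epsilon(z^*-b^{\mathrm T}x^0)$.*

**Proof:**

Scale $b$ so that $z^*-b^{\mathrm T}x^0=1$. For $\gamma\ge0$, let $x(\gamma)$ minimize $f(x)-\gamma b^{\mathrm T}x$, and let $E(x,\gamma)$ be the excess of this function over its minimum.

We use two facts about its Newton decrement $\nu$ [11, Theorems 4.1.12 and 4.1.13]. If $\nu<1$, then $E\le-\nu-\ln(1-\nu)$. A damped Newton step reduces $E$ by at least $\nu-\ln(1+\nu)$. Thus $E>1$ implies $\nu>1/2$, and the reduction then exceeds $0.09$.

For $\gamma>0$ this Newton direction is $\gamma u_{-1/\gamma}$. With the parameters from the proof of Lemma 1(a), $\phi-q\ln\Delta$ differs from $E(\cdot,\gamma)$ by a function that tends uniformly to a constant as $\Delta\to\infty$. So whenever $E>1$, some exact Iri-Imai step reduces $E$ by at least $0.05$.

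Put $h_j=\sqrt n(1+1/\sqrt n)^j$ and $\gamma_j=\sqrt n\,h_j-n$, so that $\gamma_0=0$ and $\gamma_{j+1}-\gamma_j=h_j$. The gap on the central path satisfies

$$\omega_j:=z^*-b^{\mathrm T}x(\gamma_j)\le\min\{1,n/\gamma_j\}\le 2\sqrt n/h_j.$$

For $j=1,\dots,J$ we take steps until $E(x,\gamma_j)\le1$. The definition of $E$ gives

$$E(x,\gamma')-E(x,\gamma)\le(\gamma'-\gamma)\,b^{\mathrm T}(x(\gamma')-x).$$

Hence $E(x^0,\gamma_1)\le\sqrt n$. If $E(x,\gamma_j)\le1$, the choices $\gamma'=\gamma_{j-1}$ and $\gamma'=\gamma_{j+1}$ give in turn

$$z^*-b^{\mathrm T}x\le\omega_{j-1}+1/h_{j-1},\qquad E(x,\gamma_{j+1})\le3+h_j(\omega_{j-1}-\omega_{j+1}).$$

Since $(h_{j+1}-h_{j-1})\omega_j\le4$, summation by parts bounds the total number of steps by $\mathcal O(\sqrt n+J)$. The final gap is at most $3(1+1/\sqrt n)^{1-J}$, so $J=\mathcal O(\sqrt n\ln(1/\epsilon))$ is enough.

□

## 3 Along the faces of the feasible region

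Let $G$ be a nonempty face of $\mathcal F$, possibly $\mathcal F$ itself, and let $T$ be the linear space parallel to it. Put $f_G=-\sum_{i\notin I(G)}\ln s_i$. For $x$ in the relative interior of $G$, let $u^G_\kappa(x)$ be the unique vector $u\in T$ with

$$\nabla^2f_G(x)u-b-\kappa\nabla f_G(x)\perp T.$$

This is the direction $u_\kappa$ of the problem restricted to $G$.

**Lemma 3 (Directions near a face)** *Let $y\in\mathcal F^0$ tend to a point $x$ in the relative interior of $G$, and let $y'$ be the orthogonal projection of $y$ on the affine hull of $G$. Then $u_\kappa(y)\to u^G_\kappa(x)$, and the component of $u_\kappa(y)$ orthogonal to $T$ is*

$$-\kappa(y-y')+\mathcal O(\|y-y'\|^2).$$

**Proof:**

The case $G=\mathcal F$ is trivial. Otherwise, let $g_I$ and $H_I$ be the parts of $g(y)$ and $H(y)$ that come from $I(G)$. For these indices $s_i(y)=-a_i^{\mathrm T}(y-y')$, so $g_I=-H_I(y-y')$. Therefore $w:=u_\kappa(y)+\kappa(y-y')$ satisfies

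$$H_Iw+\nabla^2f_G(y)w=b+\kappa\nabla f_G(y)+\kappa\nabla^2f_G(y)(y-y'). \tag{4}$$

The right side is bounded. The matrix $H^{-1}$ is bounded on $\mathcal F^0$ because the slacks are. Hence $w$ and $H_Iw$ are bounded.

Let $w'$ be the component of $w$ orthogonal to $T$. The vectors $a_i$ with $i\in I(G)$ span $T^\perp$, and their slacks are $\mathcal O(\|y-y'\|)$. So for some constant $C>0$,

$$\frac{\|w'\|^2}{C\|y-y'\|^2}\le w'^{\mathrm T}H_Iw'=w'^{\mathrm T}H_Iw\le C\|w'\|.$$

This proves the second assertion. The first follows by projecting (4) on $T$ and passing to the limit.

□

We record two consequences. For $i\in I(G)$ and bounded $t$,

$$s_i(y+tu_\kappa(y))=(1-t\kappa)s_i(y)+\mathcal O(\|y-y'\|^2). \tag{5}$$

So a step multiplies all small slacks by nearly the same factor. Near a vertex $v$,

$$H^{-1}b=\mathcal O(\|y-v\|^2),\qquad H^{-1}g=-(y-v)+\mathcal O(\|y-v\|^2). \tag{6}$$

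We want to lower the dimension of the face by exactly one in each step. To this end we define *good* points by induction on the dimension. Every vertex is good. A point $x$ in the relative interior of a face $G$ of positive dimension is good if, for every rational $\kappa\ne0$, the vector $u^G_\kappa(x)$ is nonzero and the ray from $x$ along it leaves $G$ at a good point in the relative interior of a facet of $G$.

A subset of an affine space is *thin* if it is covered by the zero sets of countably many nonzero polynomials on that space. Thin sets have measure zero.

**Lemma 4** *For every face $G$, the points in the relative interior of $G$ that are not good form a thin subset of its affine hull.*

**Proof:**

We use induction on $\dim G$. Let $\dim G\ge1$, fix a rational $\kappa\ne0$, and write $u=u^G_\kappa$. This rational vector field vanishes in the relative interior of $G$ only at the minimizer $\hat y$ of $f_G(x)+b^{\mathrm T}x/\kappa$. Its derivative there is $\kappa$ times the identity.

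Let $G'$ be a facet of $G$, cut out by $s_i=0$. If the ray from $x$ leaves $G$ through $G'$, it does so at

$$\pi(x)=x+\frac{s_i(x)}{a_i^{\mathrm T}u(x)}u(x).$$

Take any $y$ in the affine hull of $G'$, and put $x=\hat y+\theta(y-\hat y)$. As $\theta\to0$ we have $u(x)/(\kappa\theta)\to y-\hat y$. Since $a_i^{\mathrm T}(y-\hat y)=s_i(\hat y)>0$, it follows that $\pi(x)\to y$.

So the rational map $\pi$ has a dense image in the affine hull of $G'$. Its composition with a nonzero polynomial is therefore a nonzero rational function, and preimages of thin sets are thin. Apply this to the relative boundary of $G'$, and to the relative interior points of $G'$ that are not good. The union over $G'$ and $\kappa$ is countable, which proves the lemma.

□

**Lemma 5 (Steering from a good point)** *Let $x^0\in\mathcal F^0$ be good and let $\delta>0$. Then at most $m+1$ Iri-Imai steps lead from $x^0$ to a point with $z^*-b^{\mathrm T}x<\delta$. Under Assumption 2 the steps can be chosen exact and increasing in the objective.*

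**Proof:**

*A path on the boundary.* Put $\bar x^0=x^0$ and $G_0=\mathcal F$. Suppose that $\bar x^{j-1}$ is a good point in the relative interior of $G_{j-1}$. We choose $\kappa_j$ and write $\bar u^j=u^{G_{j-1}}_{\kappa_j}(\bar x^{j-1})$.

If the objective is constant on $G_{j-1}$, take $\kappa_j=-1$. Otherwise $b^{\mathrm T}u_0^{G_{j-1}}(\bar x^{j-1})>0$, and we take a rational $\kappa_j>0$ so small that

$$b^{\mathrm T}\bar u^j>\kappa_j(z^*+1-b^{\mathrm T}\bar x^{j-1}). \tag{7}$$

The ray along $\bar u^j$ leaves $G_{j-1}$ at a good point $\bar x^j=\bar x^{j-1}+t_j\bar u^j$ in the relative interior of a facet $G_j$. In both cases $t_j\kappa_j<1$. In the second case this follows from (7) and $b^{\mathrm T}\bar x^j\le z^*$.

After $m$ moves we are at a vertex $v$. Put $\mu_0=1$ and $\mu_j=(1-t_j\kappa_j)\mu_{j-1}>0$.

*A nearby path in the interior.* Fix any $p\in\mathcal F^0$. For small $\theta>0$ we construct points

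$$x^j=x^{j-1}+t_j(\theta)\,u_{\kappa_j}(x^{j-1})\in\mathcal F^0$$

such that, as $\theta\to0$, we have $x^j\to\bar x^j$ and

$$s_i(x^j)=\theta\mu_js_i(p)+o(\theta)\qquad\text{for all } i\in I(G_j). \tag{8}$$

Suppose this has been done for $j-1$. Pick $k\in I(G_j)\setminus I(G_{j-1})$, and define $t_j(\theta)$ by the equation $s_k(x^j)=\theta\mu_js_k(p)$. Since $a_k^{\mathrm T}\bar u^j>0$, Lemma 3 gives $t_j(\theta)\to t_j$ and $x^j\to\bar x^j$.

By (5), relation (8) holds for $i\in I(G_{j-1})$. It holds for $i=k$ by construction. As $G_j$ is a facet of $G_{j-1}$, the common zero set of these slacks is the affine hull of $G_j$. Every $s_i$ with $i\in I(G_j)$ is therefore a linear combination of them, and (8) follows. All other slacks have positive limits, so $x^j\in\mathcal F^0$ for small $\theta$.

If $\kappa_j<0$, the move is an Iri-Imai step by Lemma 1(a). If $\kappa_j>0$, the left side of (2) tends to infinity because of the index $k$, while the right side stays bounded by (7). So for small $\theta$ the move is an exact, increasing step. Under Assumption 2 only this case occurs.

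*The last step.* If $v$ is optimal, then $x^m$ is the required point. Otherwise we may assume $\delta<z^*-b^{\mathrm T}v$. Put $z=z^*+1$. Choose $p$ with $z^*-b^{\mathrm T}p<\delta$, and then $q\ge n+2$ so large that

$$(z-b^{\mathrm T}p)\exp\big((f(p)-\min f+1)/q\big)<1+\delta. \tag{9}$$

These choices do not depend on $\theta$. By (8),

$$x^m=v+\theta\mu_m(p-v)+o(\theta).$$

At $x^m$, the vector $u=H^{-1}(\gamma b-g)$ satisfies $\nabla^2\phi\,u=-\nabla\phi$ if $\gamma=q/\Delta+q\,b^{\mathrm T}u/\Delta^2$. By (6), this linear equation for $\gamma$ has a bounded solution as $\theta\to0$, and

$$u=\theta\mu_m(p-v)+o(\theta).$$

By (1), the search line contains the point $x^m+u/(\theta\mu_m)$, which tends to $p$. For small $\theta$, the exact step therefore ends at a point $x^+$ with $\phi(x^+)\le\phi(p)+1$. By (9) this gives $z^*-b^{\mathrm T}x^+<\delta$. The step increases the objective, because $b^{\mathrm T}x^m\to b^{\mathrm T}v<z^*-\delta$.

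□

## 4 Starting from an arbitrary point

A given starting point need not be good, and there may be no good point within reach. For example, if $\mathcal F=[-1,1]^m$ with $m\ge 2$, $b=e$ and $x^0=0$, then all iterates stay on a diagonal. We show that confinement to an affine subspace is the only obstruction.

We use the following standard facts [4, Sections 2.8 and 3.3]. Let $V$ be an irreducible real algebraic set of dimension $r$.

- Every proper algebraic subset of $V$ has dimension less than $r$.
- The singular points form a proper algebraic subset. Near every other point, $V$ is a manifold of dimension $r$.
- A semialgebraic set has the dimension of its Zariski closure, and injective semialgebraic maps preserve dimension.

In particular, a semialgebraic subset of $V$ of dimension $r$ is Zariski dense in $V$.

Fix $x^0\in\mathcal F^0$. Let $U_k$ be the set of sequences $(t_1,\kappa_1,\dots,t_k,\kappa_k)$ whose successive moves from $x^0$ satisfy the hypotheses of Lemma 1(b). This set is open. At every point of $\mathcal F^0$ the hypotheses can be met, by taking $\kappa>0$ small and moving close enough to the boundary. So every sequence in $U_k$ has a nonempty open set of extensions.

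The last point of the path is a rational function $X_k$ of the sequence. Let $V_k$ be the Zariski closure of $X_k(U_k)$, with $V_0=\{x^0\}$.

**Lemma 6** *The sets $V_0\subseteq V_1\subseteq\cdots$ are irreducible. For some $k\le m$, the set $V=V_k$ contains the Newton plane at each point of $V\cap\Omega$.*

**Proof:**

A polynomial $P$ vanishes on $V_k$ if and only if $P\circ X_k$ is the zero rational function. Hence $V_k$ is irreducible.

Suppose that $P$ vanishes on $V_{k+1}$. For $x\in X_k(U_k)$, the polynomial $P(x+tu_\kappa(x))$ in $(t,\kappa)$ vanishes on a nonempty open set, and hence identically. After clearing denominators, this identity extends to all $x\in V_k\cap\Omega$. The points $x+tu_\kappa(x)$ are dense in the Newton plane at $x$. Thus $V_{k+1}$ contains these planes, and it contains $V_k$.

Every strict inclusion raises the dimension, so $V_k=V_{k+1}$ for some $k\le m$.

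□

We keep this $k$ and this $V$. If an affine subspace contains the Newton plane at $x$, then restricting (D) to the subspace does not change $u_\kappa(x)$ or $d$. Indeed, these vectors solve the restricted linear systems, whose solutions are unique. Slacks that become constant are kept, so $n$ does not change.

For the next three lemmas we restrict (D) to the affine hull of $V$. Thus $V$ spans the whole space.

**Lemma 7** *For every $w\ne0$, the function $w^{\mathrm T}g$ does not vanish identically on $V\cap\Omega$.*

**Proof:**

Introduce $s_0\equiv1$ and $a_0=0$. For $0\le i\le n$ put $\bar a_i=a_i^{\mathrm T}u_\kappa(x)/s_i(x)$.

Suppose that $\bar a_i=\bar a_j$ for all $x\in V\cap\Omega$ and all $\kappa$. Then none of the first $k$ moves changes the ratio $s_i/s_j$. Hence an affine function $s_i-Cs_j$ vanishes on $X_k(U_k)$. It then vanishes on $V$, and so everywhere. Thus $s_i$ and $s_j$ are proportional.

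Since $V\times\mathcal R$ is irreducible, there is a single pair $(x,\kappa)$ at which $\bar a_i=\bar a_j$ holds only for proportional slacks. The line $x+tu_\kappa(x)$ lies in $V$, and along it

$$w^{\mathrm T}g=\sum_{i=1}^n\frac{a_i^{\mathrm T}w/s_i(x)}{1-t\bar a_i}.$$

Choose $i$ with $a_i^{\mathrm T}w\neq0$. Then $s_i$ is not constant, so $\bar a_i\ne\bar a_0=0$. The terms with a pole at $t=1/\bar a_i$ belong to the slacks proportional to $s_i$, and these terms are all equal. So the pole does not cancel, and the sum is not identically zero.

□

Call $x\in V\cap\mathcal F^0$ *generic* if it is a nonsingular point of $V$ and the linear function $y\mapsto g(x)^{\mathrm T}y$ takes distinct values at the vertices of $\mathcal F$. By Lemma 7, the remaining points lie in a proper algebraic subset of $V$. Since $V\cap\mathcal F^0$ is Zariski dense in $V$, generic points exist. They also occur arbitrarily close to every nonsingular point of $V\cap\mathcal F^0$.

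Call $v$ an *apex* of $V$ if $v+t(V-v)\subseteq V$ for all real $t$.

**Lemma 8** *If $x$ is generic, then the vertex $v$ of $\mathcal F$ that maximizes $g(x)^{\mathrm T}y$ is an apex of $V$.*

**Proof:**

Put $\xi=g(x)$. For $\rho>0$, let $y(\rho)$ minimize $f(y)-\rho\,\xi^{\mathrm T}y$. This analytic curve satisfies $y(1)=x$ and $\rho\,y'=H^{-1}g$.

We first show that it lies in $V$. Consider the rational functions without poles in $\mathcal F^0$ that vanish on $V\cap\mathcal F^0$. By Lemma 6, this class is closed under differentiation along the vector field $H^{-1}g$. So if a polynomial $P$ vanishes on $V$, then $P(y(\rho))$ and all its derivatives vanish at $\rho=1$. By analyticity, $y(\rho)\in V$ for all $\rho$.

Next let $\rho\to\infty$. In the variable $w=\rho(y-v)$, the equation $g(y)=\rho\xi$ reads

$$\sum_{i\in I(v)}\frac{a_i}{-a_i^{\mathrm T}w}+\frac1\rho\sum_{i\notin I(v)}\frac{a_i}{s_i(v+w/\rho)}=\xi. \tag{10}$$

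At $1/\rho=0$ this is the optimality condition for the function

$$-\xi^{\mathrm T}w-\sum_{i\in I(v)}\ln(-a_i^{\mathrm T}w).$$

This function has a positive definite Hessian. It has a minimizer $w(x)$, because $\xi^{\mathrm T}w<0$ for every nonzero feasible direction $w$ at $v$. The implicit function theorem and the uniqueness of $y(\rho)$ give $\rho(y(\rho)-v)\to w(x)$.

For every real $t$, the point $y(\rho)-t\rho\,(H^{-1}g)(y(\rho))$ lies in $V$ by Lemma 6. By (6) it tends to $v+tw(x)$. Hence $v+tw(x)\in V$.

The same argument applies, with the same vertex $v$, to all points $x'$ of $V$ in a small ball around $x$. The map $x'\mapsto w(x')$ is semialgebraic. It is injective, since $w(x')$ determines $g(x')$ through (10) at $1/\rho=0$, and $g$ is injective on $\mathcal F^0$. So the points $v+w(x')$ form a Zariski dense subset of $V$. Each map $y\mapsto v+t(y-v)$ sends this subset into $V$, and therefore sends $V$ into $V$.

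□

**Lemma 9 (Flatness of the reachable set)** *$V$ is an affine subspace.*

**Proof:**

By Lemma 8 there is an apex $v$. Let $W$ be the linear space of vectors $w$ such that $V+tw\subseteq V$ for all $t$. Every point of $v+W$ is an apex.

Conversely, let $v'$ be an apex. Scaling by $1/t$ about $v$ and then by $t$ about $v'$ is the translation by $(1-t)(v'-v)$. As $V$ is closed, this shows that $v'-v\in W$. So the apexes form the affine subspace $\Lambda=v+W$, which lies in $V$.

Suppose that $V\ne\Lambda$. Choose a nonsingular point $x\in V\cap\mathcal F^0$ outside $\Lambda$, and let $M$ be the affine hull of $\Lambda$ and $x$. The maps

$$y\mapsto v+w+t(y-v),\qquad w\in W,\ t\ne0,$$

are affine automorphisms of $V$. They carry $x$ to every point of $M\setminus\Lambda$. So all these points are nonsingular points of $V$.

The polytope $M\cap\mathcal F$ contains $x$, so it has a vertex $\hat x\notin\Lambda$. Let $G$ be the face of $\mathcal F$ that has $\hat x$ in its relative interior. Then $G\cap M=\{\hat x\}$, since a segment in $G\cap M$ ending at $\hat x$ could be extended beyond it. In particular $G\cap\Lambda=\emptyset$.

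Put $x_\theta=\hat x+\theta(x-\hat x)$. For small $\theta>0$ this is a nonsingular point of $V\cap\mathcal F^0$, and

$$\theta\,g(x_\theta)\to\sum_{i\in I(G)}\frac{a_i}{s_i(x)}\qquad(\theta\to0).$$

The linear function given by the limit attains its maximum over $\mathcal F$ exactly on $G$. So for small $\theta$, and for a generic point $x'$ close enough to $x_\theta$, the vertex that maximizes $g(x')^{\mathrm T}y$ lies in $G$. By Lemma 8 it also lies in $\Lambda$, a contradiction.

□

We now return to the original problem.

**Theorem 1** *Let Assumption 1 hold. For every $x^0\in\mathcal F^0$ and every $\delta>0$, at most $2m+1$ Iri-Imai steps lead from $x^0$ to a point $x$ with $z^*-b^{\mathrm T}x<\delta$. If Assumption 2 holds as well, the steps can be chosen exact and increasing in the objective.*

**Proof:**

By Lemmas 6 and 9, $V$ is an affine subspace that contains its Newton planes. The restriction of (D) to $V$ therefore has the same directions as (D). It satisfies Assumption 1, and its objective is not constant because $b^{\mathrm T}u_0>0$.

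Its optimal value is $z^*$. Indeed, for $\gamma>0$ the vector $u_{-1/\gamma}$ vanishes at the minimizer of $f(x)-\gamma b^{\mathrm T}x$ on $V\cap\mathcal F^0$. So this minimizer is the point $x(\gamma)$ of the central path of (D), whose objective value tends to $z^*$. It follows that the steps of the restricted problem are steps of (D).

Assumption 2 is also inherited. Let $x$ lie in the relative interior of an edge of $V\cap\mathcal F$, and let $G$ be the smallest face of $\mathcal F$ containing $x$. The edge is $G\cap V$. Since $\dim G\ge1$, Assumption 2 gives $b^{\mathrm T}u_0^G(x)>0$. By Lemma 3, applied to points of $V\cap\mathcal F^0$, the vector $u_0^G(x)$ is parallel to $V$ as well as to $G$. So the objective is not constant on the edge.

By Lemma 4, the interior points that are not good for the restricted problem form a thin subset of $V$. If $P$ is a nonzero polynomial on $V$, then $P\circ X_k$ vanishes only on a null subset of $U_k$. Hence $X_k(U_k)$ contains a good point. By Lemma 1(b) we reach it in $k\le m$ exact, increasing steps. Lemma 5, applied to the restricted problem, needs at most $m+1$ more.

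□

## 5 A matching lower bound

Let $n\ge32m$ and $\tau=16/n\le1/2$. For $x\in\mathcal R^m$ put

$$x_{m+1}=0,\qquad \sigma_k=1-\tau(x_1+\dots+x_k)\quad(0\le k\le m).$$

Put $\alpha_1=6$, and $\alpha_k=3-4\tau(k-1)\in[1,3]$ for $2\le k\le m$. Problem (C) is to maximize $x_1$ subject to the following constraints. For $k=1,\dots,m$, *block* $k$ consists of

$$
\begin{aligned}
\sigma_k-x_k+x_{k+1}&\ge0, &\qquad \sigma_k+8x_k-x_{k+1}&\ge0,\\
\sigma_k+3x_k+3x_{k+1}&\ge0, &\qquad \sigma_k+\alpha_kx_k&\ge0.
\end{aligned}
$$

Block $m+1$ consists of $n-4m$ copies of $\sigma_m\ge0$.

The slack vector has the form $s(x)=e+\sum_kx_kv_k$. So $c=e$, and the rows of $A$ are the vectors $-v_k^{\mathrm T}$.

**Lemma 10** *The vectors $e,v_1,\dots,v_m$ are nonzero and mutually orthogonal. Problem (C) satisfies Assumptions 1 and 2, and its analytic center is $0$.*

**Proof:**

The entries of $v_k$ are as follows:

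- zero on the blocks before $k-1$;
- $(1,-1,3,0)$ on block $k-1$, if $k>1$;
- $(-1,8,3,\alpha_k)-\tau(1,1,1,1)$ on block $k$;
- $-\tau$ on all later blocks.

Blocks $k,\dots,m+1$ contain $n-4(k-1)$ constraints, so the choice of $\alpha_k$ gives $e^{\mathrm T}v_k=0$. For $j<k$, the supports of $v_j+\tau e$ and $v_k$ meet only if $j=k-1$, and then only in block $j$. There the inner product is $-1-8+9=0$. Hence $v_j^{\mathrm T}v_k=0$.

The slacks sum to $n$ and determine $x$, so $\mathcal F$ is bounded. Also $s(0)=e$ and $g(0)=Ae=0$.

It remains to verify Assumption 2. Let $x$ be feasible. If $\sigma_m=0$, the first two constraints of the blocks give successively $x_m=0$, $\sigma_{m-1}=0$, and so on down to $\sigma_0=0$, which is false. So $\sigma_m>0$.

Put $r_k=x_k/\sigma_k$ and $y_k=x_k/\sigma_{k-1}$, so that $y_{m+1}=0$. Suppose that $\sigma_k>0$ and $y_{k+1}\ge-1/6$. The first two constraints of block $k$ say that

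$$(y_{k+1}-1)/8\le r_k\le 1+y_{k+1}. \tag{11}$$

Thus $r_k\ge-7/48$ and $\sigma_{k-1}=\sigma_k(1+\tau r_k)>0$. Moreover

$$y_k=\chi(r_k),\qquad\text{where }\ \chi(r):=\frac r{1+\tau r}, \tag{12}$$

which gives $y_k\ge-7/89>-1/6$. By downward induction these bounds hold for all $k$. They show that the last two constraints of a block are never active, and that the first two are never active together.

Along an edge at least $m-1$ constraints are active. So one side of (11) is an equality throughout the edge for every block except one, say block $k$. Then $r_m,\dots,r_{k+1}$ are fixed, and $r_k$ determines the point. By (11) and (12), $x_1=y_1$ is a strictly increasing function of $r_k$. Hence $x_1$ is not constant on the edge.

□

Let $E_k$ be the subspace $\{x\mid x_{k+1}=\dots=x_m=0\}$.

**Lemma 11** *In problem (C) we have $z^*>0$. For $0\le k\le m$, every feasible $x\in E_k$ satisfies*

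$$z^*-x_1\ge\Big(1-\frac km\Big)e^{-16k/\sqrt n}\,z^*.$$

**Proof:**

Put $\psi(y)=\chi(1+y)$, $\zeta_0=0$ and $\zeta_{j+1}=\psi(\zeta_j)$. For feasible $x\in E_k$ we have $y_{k+1}=0$, so (11) and (12) give $x_1\le\zeta_k$. Taking the upper bound in (11) for every block defines a feasible point. Hence $z^*=\zeta_m>0$.

The function $\psi$ maps $[0,1/\sqrt\tau]$ into itself. On this interval

$$1\ge\psi'(y)\ge(1+\tau+\sqrt\tau)^{-2}\ge e^{-4\sqrt\tau}=e^{-16/\sqrt n}.$$

So the increments $\zeta_{j+1}-\zeta_j$ are positive and nonincreasing, which gives $\zeta_{m-k}\ge(1-k/m)\zeta_m$. Applying $\psi$ to $\zeta_{m-k}$ and to $0$ a total of $k$ times yields $\zeta_m-\zeta_k\ge e^{-16k/\sqrt n}\zeta_{m-k}$.

□

We state the lower bound for a scheme that is much more general than the Iri-Imai method. Its only restriction is that constraints which have behaved alike so far are treated alike. All other choices may use full knowledge of the problem.

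**Algorithm 1 (Symmetric Newton scheme. Input data: $A$, $b$, $c=e$)**

**Step 0** *Let $W_0=\{0\}$ and $k=0$.*

**Step 1** *Either stop with any feasible point of $W_k$, or continue.*

**Step 2** *Call $i$ and $j$ tied if $a_i^{\mathrm T}u=a_j^{\mathrm T}u$ for all $u\in W_k$. Solve any number of systems*

$$ADA^{\mathrm T}u=Ah+\beta b,$$

*where $\beta$ is a scalar, and the positive diagonal matrix $D$ and the vector $h$ have equal entries at tied indices.*

**Step 3** *Let $W_{k+1}$ be spanned by $W_k$ and the solutions. Increase $k$ by one and go to Step 1.*

At a point $x\in W_k$, tied constraints have equal slacks. Taking $D_{ii}=s_i(x)^{-2}$ and $h_i$ proportional to $1/s_i(x)$ gives the whole Newton plane at $x$. So the scheme includes all sequences of Iri-Imai steps from $0$, even if they are combined with searches over all earlier directions.

It also includes primal-dual Newton steps. With primal variables $\lambda>0$, these solve

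$$A\,\Delta\lambda=b-A\lambda,\qquad s_i\Delta\lambda_i-\lambda_ia_i^{\mathrm T}u=\mu-\lambda_is_i.$$

This is the system of Step 2 with $D_{ii}=\lambda_i/s_i$, $h_i=-\mu/s_i$ and $\beta=1$. Tied constraints keep equal values $\lambda_i$, whatever $\mu$ and the step lengths are, provided that they have equal values initially. This is the case for the start $x=0$, $\lambda=Ce$ with $C>0$. At the cost of one iteration it is also the case for $\lambda=Ce+A^{\mathrm T}(AA^{\mathrm T})^{-1}b$, which is feasible for large $C$.

For $0<\epsilon\le1/2$ define

$$K=\min\Big\{\frac m4,\ \frac{\sqrt n}{32}\ln\frac1\epsilon\Big\}.$$

**Theorem 2** *Let $n\ge32m$ and $0<\epsilon\le1/2$. On problem (C), every run of Algorithm 1 that stops with $z^*-x_1\le\epsilon z^*$ has at least $K$ iterations.*

**Proof:**

We show by induction that $W_k\subseteq E_k$ for $k\le m$. If this holds for $k$, then all constraints of the blocks $k+1,\dots,m+1$ are tied. So $D$ and $h$ are constant on these blocks.

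For $j\ge k+2$, the vector $v_j$ is supported on these blocks. Hence $Dv_j$ is a positive multiple of $v_j$, and $v_j^{\mathrm T}h$ is a multiple of $v_j^{\mathrm T}e=0$. Also $b_j=0$. By the orthogonality in Lemma 10, row $j$ of the system in Step 2 says that $u_j=0$. Thus $W_{k+1}\subseteq E_{k+1}$.

If $k<K$, then $1-k/m>3/4>\sqrt\epsilon$ and $e^{-16k/\sqrt n}>\sqrt\epsilon$. By Lemma 11, every feasible point of $E_k$ then has $z^*-x_1>\epsilon z^*$.

□

The same example limits algorithms that use the derivatives of $\Phi$ in any other deterministic way. An *evaluation* at a point $y\in\mathcal R^m$ returns $s(y)$ and, if $y\in\mathcal F^0$, also $g(y)$ and $H(y)$. Together with $b$, this determines $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ at $y$ for all $l$ and $z$.

**Theorem 3** *Let $n\ge32m$ and $0<\epsilon\le1/2$. Consider a deterministic algorithm that is given $b$, $c$, $z^*$ and the analytic center $x^0$, and has access to $A$ only through evaluations. On some problem satisfying Assumptions 1 and 2, it needs at least $K/2-1$ evaluations to return a feasible $x$ with $z^*-b^{\mathrm T}x\le\epsilon(z^*-b^{\mathrm T}x^0)$.*

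**Proof:**

Let $w_1,\dots,w_m$ be an orthonormal basis with $w_1$ fixed. Substitute $x_j=w_j^{\mathrm T}y/\|v_j\|$ in (C). The resulting problems in $y$ all have the same $b$, $c$, $z^*$ and analytic center. They satisfy $Ae=0$ and $AA^{\mathrm T}=I$.

We choose the basis while the algorithm runs. Before evaluation $j$, the vectors $w_1,\dots,w_{2j-1}$ have been fixed. Choose $w_{2j}$ so that the requested point $y$ lies in the span of $w_1,\dots,w_{2j}$. Then choose any $w_{2j+1}$ that extends the orthonormal system.

This determines $s(y)$, and the slacks of all blocks after $2j$ have a common value $\sigma$. It also determines $a_i$ for $i$ in the set $J$ of indices of the first $2j$ blocks. If $y\in\mathcal F^0$, then

$$g(y)=\sum_{i\in J}\Big(\frac1{s_i}-\frac1\sigma\Big)a_i,\qquad H(y)=\frac I{\sigma^2}+\sum_{i\in J}\Big(\frac1{s_i^2}-\frac1{\sigma^2}\Big)a_ia_i^{\mathrm T}.$$

So the answer does not depend on the remaining basis vectors.

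Suppose the algorithm stops after $k$ evaluations, where $2k+2<K$. Choose $w_{2k+2}$ so that its output corresponds to a point of $E_{2k+2}$, and complete the basis. As in the proof of Theorem 2, this output is infeasible or does not have the required accuracy.

□

Finally, for a problem with $m$ variables and $n$ constraints, consider the least number of Iri-Imai steps that lead from the analytic center $x^0$ to a point with $z^*-b^{\mathrm T}x\le\epsilon(z^*-b^{\mathrm T}x^0)$. Let $N(m,n,\epsilon)$ be the supremum of this number over all problems satisfying Assumption 1. Define $N_{\rm exact}(m,n,\epsilon)$ in the same way, with exact steps and problems satisfying Assumptions 1 and 2.

**Theorem 4** *For $n\ge32m$ and $0<\epsilon\le1/2$, both $N(m,n,\epsilon)$ and $N_{\rm exact}(m,n,\epsilon)$ are*

$$\Theta\big(\min\{m,\ \sqrt n\ln(1/\epsilon)\}\big),$$

*with absolute constants.*

**Proof:**

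The upper bounds are Lemma 2 and Theorem 1. The lower bounds follow from Lemma 10 and Theorem 2.

□

## 6 Conclusions

For $n\ge32m$, the worst-case behavior of the Iri-Imai method under the best choice of parameters has two regimes. While $\ln(1/\epsilon)$ is at most of order $m/\sqrt n$, the rate $\sqrt n$ per digit obtained by Sturm and Zhang cannot be improved. Larger exponents, longer steps, subspace searches and the primal-dual steps of Section 5 all meet the same bound on a single example. At higher accuracy the least possible number of steps is of order $m$, independently of $n$, of $\epsilon$ and of the size of the data.

In particular, the exponential lower bounds of [1, 2] have no counterpart for Iri-Imai steps with unrestricted parameters. Under Assumption 2 this remains so even if the line searches must be exact and the objective must increase.

Three questions are left open. We do not know whether Assumption 2 is needed for the statement about exact steps. At arbitrarily high accuracy, Lemma 11 and Theorem 1 place the worst-case number of steps between $m$ and $2m+1$, and we do not know its exact value. Most importantly, our parameters are derived from a nearly optimal point. It remains to be seen how close a rule that uses only the information at the current iterate can come to the bound of Theorem 1.
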